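# ON THE LEAST GROWTH FUNCTION OF A CLASS OF EVENTS OF GIVEN DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a class of Vapnik–Chervonenkis dimension at most $d$, where $d\ge2$, induce at least $n^dp^{\binom d2}$ subsets on some $n$ points, where $0<p\le1$. We prove that its growth function satisfies
$$m(r)\ge c_d\max_{1\le j\le d}r^jp^{\binom j2}\qquad\text{for } r\le np^{d-1}.$$
If $n^dp^{\binom d2}\ge n^{3d/4}$, the bound holds for all $r\le n$. For fixed $\varepsilon>0$, large $n$ and $p\le n^{-\varepsilon}$, the cliques of one random graph attain it at every $r$ simultaneously, within a factor $O(\log r)$. With the same accuracy, we describe all possible values between $r$ and $r^{d-\varepsilon}$ of a growth function along sequences with $r_{i+1}\ge r_i^d$. For $d\ge5$ we show that the exponent $3d/4$ cannot be lowered below $d(2d-3)/(3d-4)$: just under that exponent, no class is nearly minimal at all sample lengths.

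§ 1. **Introduction.** By the theorem of Vapnik and Chervonenkis [1], the growth function $m^S(r)$ of a class of events either equals $2^r$ for all $r$ or has a polynomial majorant. Their estimate for the uniform deviation of frequencies from probabilities depends on the class only through this function. The best majorant is known [2, 3]: in dimension $d$ it is $\sum_{j\le d}\binom rj$. This says little, however, about how a growth function can behave underneath the majorant. One may ask how poor a class can be on short samples if it is rich on a long one, and whether there is a least growth function as well as a greatest.

Relations between two values of a growth function have been studied mainly at two extremes; see the survey [7]. Bollobás and Radcliffe [4] treated proportional sample lengths $r$ and $n$. Alon, Moshkovitz and Solomon [5] found the exact exponent for classes of polynomial size when $r=n^{1-o(1)}$, with no restriction on the dimension. Bukh and Goaoc [6] studied the case of fixed $r$ and $n\to\infty$. When $d$ is fixed and $r$ is a power of $n$, a random choice of subsample gives $m^S(r)\ge c(r/n)^dm^S(n)$. This bound turns out to be too small, in general, by a power of $r$.

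We obtain a lower bound with the exact exponent, valid at all sample lengths if $m^S(n)\ge n^{3d/4}$ and on an explicit initial range otherwise (§ 4). When the prescribed value of $m^S(n)$ is at most $n^{d-\varepsilon}$, one class attains the bound throughout, up to a logarithmic factor (§ 5). For example, in dimension 10, a single inequality $m^S(r)\le r^2$ implies $m^S(n)\le Cn^{10}r^{-15}$ for all $n\ge r^4$. The exponent 15 is exact, whereas a random subsample gives 8. We then describe the growth functions of infinite classes along sparse sequences of lengths (§ 6). Finally, we show that a least growth function need not exist for smaller classes (§ 7).

§ 2. **Statement of the problem.** Let $S$ be a class of subsets of a set $X$. Its *index* on a finite set $U\subset X$ is the number of different sets $A\cap U$ with $A\in S$. The *growth function* $m^S(r)$ is the largest index on a set of at most $r$ points. The *dimension* of $S$ is the largest $r$ for which $m^S(r)=2^r$.

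An integer $d\ge2$ is fixed throughout. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $d$ unless otherwise stated.

Fix $T<d$ and a large integer $n$. Call a class *admissible* if it has dimension at most $d$ and $m^S(n)\ge n^T$. Put
$$m_*(r)=\min\{m^S(r): S\text{ is admissible}\},\qquad 1\le r\le n .$$
We wish to find $m_*(r)$, and to decide whether one admissible class comes close to this minimum for all $r$ at once.

§ 3. **Auxiliary notions and examples.** A *complex* is a nonempty family $K$ of finite sets, called *faces*, that is closed under taking subsets. An *$i$-face* is a face with $i$ points, and $f_i$ is the number of $i$-faces. The index of $K$ on $U$ is the number of faces contained in $U$. The dimension of $K$, in the sense of § 2, is the largest number of points in a face. We use the following result of Alon [8] and Frankl [9]; see also [7, § 2].

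**Lemma 1.** *For every nonempty family $F$ of subsets of a finite set $V$, there is a complex $K$ on $V$ with $|K|=|F|$ whose index on each $U\subset V$ is at most that of $F$.*

Thus a class $S$ of dimension at most $d$ yields a complex $K$ on $n$ points, also of dimension at most $d$, with
$$|K|=m^S(n),\qquad m^K(r)\le m^S(r)\quad\text{for all }r. \tag{1}$$
If $2d\le r\le n$ and $i\le d$, a random $r$-subset of the $n$ points contains a given $i$-face with probability at least $(r/2n)^i$. Hence
$$f_i\le (2n/r)^i\,m^K(r). \tag{2}$$

For $0<p\le1$ define
$$\Phi(r,p)=\max_{1\le j\le d}r^jp^{\binom j2}.$$
The ratio of the $(j+1)$-st term to the $j$-th is $rp^j$. So the first term is the largest for $r\le p^{-1}$, the second for $p^{-1}\le r\le p^{-2}$, and so on; the last is the largest for $r\ge p^{-(d-1)}$. The quotient $\Phi(r,p)/r$ is nondecreasing in $r$.

*Example 1.* All sets of at most $d$ points of an infinite set form a complex whose growth function has order $r^d=\Phi(r,1)$.

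*Example 2.* Take all sets of fewer than $d$ among $n$ points, together with any collection of $d$-sets. Then $m^K(r)\ge\binom r{d-1}$ for $r\le n$, however the $d$-sets are chosen. A class with a smaller growth function must be sparse on the lower levels too.

*Example 3.* Join each pair of $n$ points independently with probability $p$, and take the cliques with at most $d$ vertices. The expected index on a *fixed* set of $r$ points is $\sum_{j\le d}\binom rjp^{\binom j2}$, which has order $\Phi(r,p)$.

§ 4. **A lower bound for the growth function.** In the following ranges, no class does essentially better than the average in Example 3.

**Theorem 1.** *Let $S$ have dimension at most $d$, let $0<p\le1$, and suppose that $m^S(n)\ge n^dp^{\binom d2}$. Then*
$$m^S(r)\ge c\,\Phi(r,p)\qquad\text{for } 1\le r\le np^{d-1}. \tag{3}$$
*If $n^dp^{\binom d2}\ge n^{3d/4}$, the same inequality holds for all $1\le r\le n$.*

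The proof uses four lemmas. The first turns a random face with weakly dependent points into a sample of large index. We write $H$ for Shannon entropy with natural logarithms. For a finite complex $K$ and integers $j\ge2$, $r\ge4j$, put
$$\gamma_j=\ln\frac{(r/2j)^j}{3\,m^K(r)} .$$

**Lemma 2.** *Let $Y=(Y_0,\dots,Y_{j-1})$ be a random sequence of distinct points that always forms a face of $K$. If each $Y_t$ takes every value with probability at most $1/r$, then*
$$\sum_tH(Y_t)-H(Y)\ge\gamma_j .$$

*Proof.* Let $P_t$ be the law of $Y_t$ and $P$ the law of $Y$. Form a random set $U$ by including each point $x$ independently with probability
$$\pi(x)=\frac r{2j}\sum_tP_t(x)\le\frac12 .$$
These probabilities sum to $r/2$. Let $\sigma$ be a $j$-face. Given $\sigma\subset U$, Markov's inequality shows that $|U\setminus\sigma|$ exceeds $r-j\ge3r/4$ with probability at most $2/3$. The event that $\sigma\subset U$ and $|U|\le r$ therefore has probability at least $\frac13\prod_{x\in\sigma}\pi(x)$.

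Sum over $\sigma$, expand the products, and keep the terms in which each $P_t$ occurs once. This gives
$$m^K(r)\ge\frac13\Big(\frac r{2j}\Big)^j\sum_{y:\,P(y)>0}\ \prod_tP_t(y_t).$$
The last sum equals $\mathbf E\big[\prod_tP_t(Y_t)/P(Y)\big]$. By Jensen's inequality it is at least $\exp\big(H(Y)-\sum_tH(Y_t)\big)$. ∎

Call a nonempty family $E$ of $i$-faces *$r$-rich* if every $(i-1)$-subset of a member of $E$ lies in at least $r$ members of $E$. Given such a family, let $(X_1,\dots,X_i)$ be a uniformly random member in a uniformly random order. This sequence is exchangeable. Put
$$h_s=H(X_{s+1}\mid X_1,\dots,X_s),\qquad 0\le s\le i-1 .$$
The conditional law of $X_i$ given all the other coordinates has atoms of size at most $1/r$. By averaging and exchangeability, so does the law of $X_{s+1}$ given $X_1,\dots,X_s$.

The next lemma is the main step. We start with part of a random face and add new points while gradually forgetting the old ones. Drawing a new variable from a conditional law in this way is the device behind the information inequality of Zhang and Yeung [10].

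**Lemma 3.** *Let $E$ be an $r$-rich family of $i$-faces, where $2\le j\le i$ and $r\ge4j$. Let $s_0\ge s_1\ge\dots\ge s_{j-1}\ge0$ be integers with $s_t+t\le i-1$ for all $t$. Then*
$$\sum_{t=0}^{j-1}\big(h_{s_t}-h_{s_t+t}\big)\ge\gamma_j .$$

*Proof.* Let $W=(W_1,\dots,W_{s_0})$ have the law of $(X_1,\dots,X_{s_0})$. For $t=0,\dots,j-1$ in turn, use fresh randomness to draw $Y_t$ from the conditional law of $X_{s_t+t+1}$, given that the preceding coordinates equal
$$W_1,\dots,W_{s_t},\,Y_0,\dots,Y_{t-1}.$$
By induction on $t$, the sequence $(W_1,\dots,W_{s_t},Y_0,\dots,Y_t)$ has the law of $(X_1,\dots,X_{s_t+t+1})$. Indeed, before the next draw we only delete some coordinates, and by exchangeability the remaining ones have the law of an initial segment.

It follows that $Y_0,\dots,Y_{j-1}$ are distinct and form a face, and that
$$H(Y_t\mid W,Y_0,\dots,Y_{t-1})=h_{s_t+t},$$
$$H(Y_t\mid W)\le H(Y_t\mid W_1,\dots,W_{s_t})=h_{s_t}.$$
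Given $W=w$, the law of $Y_t$ is a mixture of laws with atoms at most $1/r$. We may therefore apply Lemma 2 conditionally on each value of $W$. Averaging gives
$$\gamma_j\le\sum_tH(Y_t\mid W)-H(Y\mid W)\le\sum_t\big(h_{s_t}-h_{s_t+t}\big).\qquad∎$$

**Lemma 4.** *Let $K$ be a complex on $n$ points and $E$ an $r$-rich family of its $i$-faces, where $2\le j\le i$ and $r\ge4j$. Then*
$$|E|\le n^i\left(\frac{3(2j)^j\,m^K(r)}{r^j}\right)^{\binom i2/\binom j2}.$$

*Proof.* For $k\ge2$ and $0\le s\le i-k$, put
$$A(s,k)=\sum_{t=0}^{k-1}(h_s-h_{s+t}),\qquad B(s,k)=\sum_{t=0}^{k-1}(h_{s+t}-h_{s+k-1}).$$
Lemma 3 with $s_t=s$ gives $A(s,j)\ge\gamma_j$. With $s_t=s+j-1-t$ it gives $B(s,j)\ge\gamma_j$.

For $s+k+1\le i$ we have the identities
$$(k-1)A(s,k+1)=kA(s,k)+B(s+1,k),$$
$$(k-1)B(s,k+1)=kB(s+1,k)+A(s,k).$$
To check them, write $u=h_s$, $v=h_{s+k}$ and $\Sigma=h_{s+1}+\dots+h_{s+k-1}$. Then
$$A(s,k)=(k-1)u-\Sigma,\qquad B(s+1,k)=\Sigma-(k-1)v,$$
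$$A(s,k+1)=ku-\Sigma-v,\qquad B(s,k+1)=u+\Sigma-kv .$$

Since $(k+1)/(k-1)=\binom{k+1}2/\binom k2$, induction shows that all $A(s,k)$ and $B(s,k)$ with $j\le k\le i$ are at least $\gamma_j\binom k2/\binom j2$. On the other hand,
$$A(0,i)=ih_0-\ln(i!\,|E|)\le\ln(n^i/|E|).$$
Comparing the two bounds on $A(0,i)$ proves the lemma. ∎

The quantities $A$ and $B$ are conditional forms of total correlation and dual total correlation. The connection of the latter with mixtures of nearly independent laws is studied by Austin [11]. Lemma 4 is an inequality of Kruskal–Katona type for complexes without dense parts, and the idea of applying such inequalities to traces is due to [5]. For $j=2$ it corresponds to the familiar count of cliques in a graph all of whose large subgraphs are sparse.

**Lemma 5.** *Let $K$ be a complex of dimension at most $d$ on $n$ points. Suppose that $2\le j\le d$, $0<p\le1$, $0<\lambda\le1$ and $4d\le r\le np^{d-1}$. If $m^K(r)\le\lambda r^jp^{\binom j2}$, then*
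$$f_i\le C\lambda n^ip^{\binom i2}\quad(j\le i\le d),\qquad |K|\le C\lambda n^dp^{\binom d2}.$$

*Proof.* By (2), we have $f_i\le2^j\lambda n^jp^{\binom j2}$ for every $i\le j$.

Let $i>j$, and start with the family of all $i$-faces. Whenever an $(i-1)$-face lies in at least one but fewer than $r$ of the remaining members, delete those members. At most $rf_{i-1}$ members are deleted. The remaining family is empty or $r$-rich, so Lemma 4 and the inequality $\lambda\le1$ give
$$f_i\le rf_{i-1}+C\lambda n^ip^{\binom i2}.$$
Since $r\le np^{i-1}$, the first assertion follows by induction on $i$. The second follows by summation, because $n^ip^{\binom i2}$ increases with $i$ for $i\le d$. ∎

*Proof of Theorem 1.* For $r<4d$ the function $\Phi$ is bounded, so assume $r\ge4d$. Take $K$ as in (1).

Let $r\le np^{d-1}$ and $2\le j\le d$, and write $m^K(r)=\lambda r^jp^{\binom j2}$. If $\lambda\le1$, then Lemma 5 and the bound $|K|\ge n^dp^{\binom d2}$ give $\lambda\ge1/C$. This accounts for all terms of $\Phi$ except the first. For that term, note that
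$$(f_1+1)^d\ge|K|\ge\prod_{t=0}^{d-1}np^t\ge r^d .$$
Thus $f_1\ge r-1$, and so $m^K(r)\ge r$. This proves (3).

The condition $n^dp^{\binom d2}\ge n^{3d/4}$ is equivalent to $np^{d-1}\ge p^{-(d-1)}$. Under it, $\Phi(r,p)=r^dp^{\binom d2}$ for all remaining $r\le n$. Summing (2) over $i$ then gives $m^K(r)\ge c(r/n)^d|K|\ge c\,\Phi(r,p)$. ∎

§ 5. **A class on which the bound is attained.** We now show that in Example 3 no sample has an index much above the average. Random complexes were used for a related purpose in [4, 6].

**Theorem 2.** *Let $\varepsilon>0$, $n\ge n_0(d,\varepsilon)$ and $0<p\le n^{-\varepsilon}$. There is a complex $K$ of dimension at most $d$ on $n$ points such that $|K|\ge\Phi(n,p)$ and*
$$m^K(r)\le C\,\Phi(r,p)\ln 2r\qquad\text{for all } r\ge1,$$
*where $C=C(d,\varepsilon)$. The logarithm may be omitted for each $r$ such that none of the numbers $rp,rp^2,\dots,rp^{d-1}$ lies between $n^{-\varepsilon}$ and $n^{\varepsilon}$.*

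*Proof.* Let $G$ be a random graph on $n$ vertices with edge probability $q=8p$. Let $K$ consist of its cliques with at most $d$ vertices.

We first bound $|K|$ from below. Choose $j$ with $\Phi(n,p)=n^jp^{\binom j2}$. If $j=1$, the bound always holds, so let $j\ge2$. Take $j$ disjoint groups of $w=\lfloor n/j\rfloor$ vertices, and build a random clique in $j$ steps. At step $t$, let $N_t$ be the number of vertices of the $t$-th group adjacent to all vertices already chosen. Choose uniformly among $N_t+1$ options: add one of these vertices, or add nothing.

Different runs give different cliques. Given $G$, the run that occurs has probability $Q=\prod_t(N_t+1)^{-1}$. Hence $\mathbf E(Q\mid G)$ is the sum of the squares of at most $|K|$ probabilities with total 1, and is at least $1/|K|$.

Given the earlier steps, $N_t$ is binomial with $w$ trials and success probability at least $q^{t-1}$. A binomial variable $N$ with parameters $w,q'$ satisfies $\mathbf E(N+1)^{-1}\le((w+1)q')^{-1}$. Since $8^{\binom j2}\ge2j^j$, we obtain
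$$\mathbf E\frac1{|K|}\le\mathbf EQ\le\Big(\frac jn\Big)^jq^{-\binom j2}\le\frac1{2\Phi(n,p)} .$$
So $|K|\ge\Phi(n,p)$ with probability at least $1/2$.

We next show that all subgraphs of $G$ are sparse. Put $D_0=\max(22,8/\varepsilon)$, and for real $u>0$ define
$$D(u)=\begin{cases}D_0,& pu\le n^{-\varepsilon/2},\\ \max(60pu,\ 4\ln n),& pu>n^{-\varepsilon/2}.\end{cases}$$
For large $n$ this function is nondecreasing. By Chernoff's bound, a given set of $u$ vertices spans at least $uD(u)/2$ edges with probability at most
$$\big(8e\,pu/D(u)\big)^{uD(u)/2}\le n^{-2u}.$$
Here we used $8e<22$ in the first case and $8e^2<60$ in the second. The sum of these probabilities over all nonempty sets is at most $1/(n-1)<1/2$. We can therefore fix $G$ so that $|K|\ge\Phi(n,p)$ and every nonempty set of at most $u$ vertices contains a vertex with at most $D(u)$ neighbours in that set.

Any set of at most $u$ vertices can then be ordered so that each vertex has at most $D(u)$ later neighbours. Count cliques by their first vertex. By induction on $i$, a set of at most $r$ vertices contains at most $u_0u_1\cdots u_{i-1}$ cliques with $i$ vertices, where
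$$u_0=r,\qquad u_{t+1}=D(u_t).$$
Let $\tau$ be the first index $t\ge1$ with $(60p)^tr<4\ln n$. For large $n$,
$$u_t=(60p)^tr\quad(t<\tau),\qquad u_\tau\le4\ln n,\qquad u_t=D_0\quad(t>\tau).$$
Consequently $m^K(r)\le C\Phi(r,p)$ if $\tau\ge d$, and $m^K(r)\le C\Phi(r,p)\,u_\tau$ otherwise.

Finally, $u_\tau=D_0$ unless $pu_{\tau-1}>n^{-\varepsilon/2}$. In that exceptional case $r\ge u_{\tau-1}>n^{\varepsilon/2}$, so $u_\tau\le(8/\varepsilon)\ln r$. If also $\tau\le d-1$, then $60^{-d}n^{-\varepsilon/2}<rp^\tau<4\ln n$. This proves both assertions. ∎

Theorems 1 and 2 together solve the problem of § 2 for large classes.

**Corollary 1.** *Fix $T$ with $3d/4\le T<d$, and define $p$ by $n^dp^{\binom d2}=n^T$. For large $n$ there is one admissible class $K$ such that, for all $1\le r\le n$,*
$$c\,\Phi(r,p)\le m_*(r)\le m^K(r)\le C(d,T)\,\Phi(r,p)\ln2r .$$

We also obtain the exact improvement of the majorant $n^d$ that follows from one known value of the growth function.

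**Corollary 2.** *Fix $1<a<d$, and put*
$$\theta=\max_{2\le j\le d}\frac{j-a}{\binom j2}.$$
*If $S$ has dimension at most $d$ and $m^S(r)\le r^a$ for some $r\ge4d$, then*
$$m^S(n)\le C\,n^d\,r^{-\theta\binom d2}\qquad\text{for all } n\ge r^{1+(d-1)\theta}.$$
*For fixed $b\ge1+(d-1)\theta$ and $n=\lceil r^b\rceil$, the largest possible value of $m^S(n)$ is $r^{db-\theta\binom d2+o(1)}$ as $r\to\infty$.*

*Proof.* For $p=r^{-\theta}$ we have $r^a=r^jp^{\binom j2}$ at the maximizing $j$. The upper bound follows from (1) and Lemma 5 with $\lambda=1$.

For the lower bound, fix $\eta>0$ and apply Theorem 2 with $p=r^{-\theta-\eta}$ and $\varepsilon=\theta/2b$. Since $\Phi(r,p)\le\max(r,r^{a-\eta})$, the resulting complex has $m^K(r)\le r^a$ for large $r$. It has at least $n^dp^{\binom d2}$ faces, and $\eta$ is arbitrary. ∎

If $2a$ is an integer not exceeding $d+1$, then $\theta=1/(2a-1)$. Taking $d=10$ and $a=2$ gives the example in § 1.

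§ 6. **Conditions for a function to be a growth function.** Let $S$ be an infinite class of dimension at most $d$. Then $r<m^S(r)\le r^d$ for $r\ge2$. The upper bound follows from [2, 3]. The lower bound holds because one can always add a point separating two members of $S$ that have so far agreed.

As $p$ runs from $1/r$ to 1, the function $\Phi(r,p)$ increases strictly from $r$ to $r^d$. There is thus a unique number $p^S(r)\in[1/r,1]$ with
$$m^S(r)=\Phi\big(r,p^S(r)\big).$$

**Theorem 3.** (a) *For every infinite class $S$ of dimension at most $d$,*
$$p^S(n)\le C\,p^S(r)\qquad\text{whenever } r\ge2,\ n\ge r^d.$$

(b) *Let $R$ be an infinite set of positive integers, and let $\varepsilon>0$ and $L\ge1$. Suppose that $0<p(r)\le r^{-\varepsilon}$ on $R$, that $p(n)\le Lp(r)$ for $n>r$ in $R$, and that $g(r)=\Phi(r,p(r))$ is nondecreasing on $R$. Then there is a countably infinite class $S$ of dimension at most $d$ with*
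$$c\,g(r)\le m^S(r)\le C\,g(r)\ln2r\qquad(r\in R),$$
*where $c$ and $C$ depend only on $d,\varepsilon,L$.*

*Proof.* (a) Put $p=p^S(r)$. If $r<4d$, the assertion follows from $p\ge1/r$. Otherwise, note that $m^S(r)=r^jp^{\binom j2}$ for some $j\ge2$, and that $np^{d-1}\ge r$. By (1) and Lemma 5,
$$n^d\,p^S(n)^{\binom d2}\le m^S(n)\le Cn^dp^{\binom d2}.$$

(b) In each interval $[2^k,2^{k+1})$ that meets $R$ and has $2^k\ge n_0(d,\varepsilon)$, select the least element $n$ of $R$. Take the complex given by Theorem 2 for $n$ and $p(n)$. Delete maximal faces until exactly $\lceil g(n)\rceil$ faces remain, and call the result $K_n$. Place these complexes on disjoint sets of points, and let $S$ be their union.

For every sufficiently large $r\in R$, some selected $n$ satisfies $n\le r<2n$. Then
$$m^S(r)\ge g(n)\ge2^{-d}L^{-\binom d2}g(r).$$
The remaining $r$ are covered by decreasing $c$.

Now let $U$ have at most $r$ points, where $r\in R$. There are at most $\log_22r$ selected $n\le r$, and each contributes at most $2g(r)$ faces. Suppose that $n>r$ and that $U$ contains $u_n\ge1$ points of $K_n$. The contribution of $K_n$ is then at most
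$$C\,\Phi(u_n,p(n))\ln2r\le CL^{\binom d2}\,\frac{u_n}r\,g(r)\ln2r .$$
Since $\sum u_n\le r$, summation gives the upper bound. ∎

In particular, let $2\le r_1<r_2<\cdots$ satisfy $r_{i+1}\ge r_i^d$, and prescribe values $g_i$ with $r_i\le g_i\le r_i^{d-\varepsilon}$. Such values are automatically nondecreasing. Write $g_i=\Phi(r_i,p_i)$ with $p_i\ge1/r_i$, and consider the condition
$$\sup_{i<k}\ p_k/p_i<\infty. \tag{4}$$
By (a), this condition is necessary for a class of dimension at most $d$ to have $m^S(r_i)$ within a constant factor of $g_i$. Here we use the fact that, on $[1/r,1]$, changing $\Phi(r,p)$ by a bounded factor changes $p$ by a bounded factor. By (b), the condition is sufficient for such a class to have $m^S(r_i)$ within a factor $O(\ln r_i)$ of $g_i$. Up to this logarithm, (4) is therefore the only restriction on growth functions along such sequences and in this range of values.

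§ 7. **Absence of a least growth function for smaller classes.** Some lower bound on $T$ in Corollary 1 is necessary.

**Theorem 4.** *Let $d\ge5$ and*
$$\frac{d+1}2<T<\frac{d(2d-3)}{3d-4}.$$
*There is $\delta>0$ such that, for large $n$, every admissible class $S$ satisfies $m^S(r)\ge n^\delta m_*(r)$ for some $r\le n$.*

*Proof.* Put
$$\theta=\frac{d-T}{\binom d2},\qquad z=\frac{T-1}{2d-2},\qquad \eta=(d-1)\theta-1+z .$$
The two conditions on $T$ say respectively that $d\theta<1$ and $\eta>0$. Also $0<z<1/2$ and $T-dz=1+(d-2)z$. We compare the lengths
$$r_0=\lceil n^\theta\rceil,\qquad r_1=\lfloor n^{1-z}\rfloor .$$
Theorem 2 with $p=n^{-\theta}$ gives $m_*(r_0)\le n^{\theta+o(1)}$. We first show that
$$m_*(r_1)\le n^{T-dz+o(1)}. \tag{5}$$

The construction is a union of random blocks, in the spirit of [5]. Take $N=\lceil3\,d!\,n^{T-dz}\rceil$ independent blocks. Each is the set of values of $s=\lfloor n^z\rfloor$ independent uniform draws from $n$ points. The faces are the subsets of blocks with at most $d$ points.

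Since $s=o(\sqrt n)$, a given block has $s$ distinct points with probability $1-o(1)$. Since $N\binom sd=o(n^d)$, the expected number of distinct $d$-faces is $(1-o(1))N\binom sd$. Their number never exceeds $N\binom sd$. Hence, with probability $1-o(1)$, it is at least $\frac12N\binom sd\ge n^T$.

Fix a set $U$ of $r_1$ points. For one block, let $\xi$ count the draws that fall in $U$. This variable is binomial with mean at most 1, and the block contributes at most $(1+\xi)^d$ faces inside $U$. Put $Z=(1+\xi)^d(1+s)^{1-d}$. Then $Z\le1+\xi$, and so
$$\mathbf Ee^Z\le1+(1+s)^{1-d}\,\mathbf E\big[(1+\xi)^de^{1+\xi}\big]\le\exp\big(C(1+s)^{1-d}\big).$$
By independence of the blocks and Markov's inequality, the index on $U$ exceeds
$$CN+(1+s)^{d-1}(r_1+1)\ln n=O(n^{T-dz}\ln n)$$
with probability at most $n^{-r_1-1}$. There are at most $n^{r_1}$ sets $U$, and (5) follows.

Suppose now that the theorem is false. Along some sequence of $n$, there are then admissible classes within a factor $n^{o(1)}$ of $m_*$ at both $r_0$ and $r_1$. By (1) we may take them to be complexes $K$ on $n$ points.

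Apply Lemma 5 at $r_0$ with $j=2$, $\lambda=1$ and
$$p=\max\big(n^{-\theta},\,m^K(r_0)/r_0^2\big)=n^{-\theta+o(1)}.$$
Its hypothesis $r_0\le np^{d-1}$ holds because $d\theta<1$. We obtain
$$f_0+\dots+f_{d-1}+r_0f_{d-1}\le n^{T-(1-d\theta)+o(1)}=o(n^T).$$
The deletion procedure in the proof of that lemma therefore leaves an $r_0$-rich family $E$ of at least $n^T/2$ faces with $d$ points.

For this family, Lemma 3 with $j=2$ and $s_0=s_1=t$ gives
$$h_t-h_{t+1}\ge(\theta-o(1))\ln n\qquad(0\le t\le d-2).$$
Hence $h_{d-1}\le(1-(d-1)\theta+o(1))\ln n$. Moreover,
$$\ln\big((d-1)!\,f_{d-1}\big)\ge H(X_1,\dots,X_{d-1})=\ln(d!\,|E|)-h_{d-1},$$
so $f_{d-1}\ge n^{T-1+(d-1)\theta-o(1)}$. Inequality (2) now yields
$$m^K(r_1)\ge(r_1/2n)^{d-1}f_{d-1}\ge n^{T-dz+\eta-o(1)}.$$
By (5), this contradicts the choice of $K$. ∎

Thus a least growth function exists, up to a logarithmic factor, for $3d/4\le T<d$. For $d\ge5$ it fails to exist for $T$ just below $d(2d-3)/(3d-4)$, which is about $2d/3$. The exponents between these two values are not settled here.
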